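# THE UNVISITED MASS AND THE NUMBER OF INDEPENDENT OBSERVATIONS IN A SCALAR ERGODIC DIFFUSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one dimensional stationary ergodic diffusion with unit diffusion coefficient and unknown locally bounded trend is observed up to time $T$. The problem of converting the trajectory into $n$ independent observations from the invariant law is studied without smoothness or mixing assumptions, for $n\to\infty$ and $n/T$ nonincreasing up to rounding. The total variation error can tend to zero over a uniform neighborhood of the invariant log-density if and only if two conditions hold. The limit of $n/T$ must not exceed half of the infimum of the spectral gaps, and $n\,m(T)$ must tend to zero, where $m(T)$ measures the invariant mass that the trajectory does not visit. In particular, for a bounded trend no positive fraction of the effective sample size is attainable, and no rule valid on the neighborhood yields one exact observation in finite mean time. The function $m$ also gives the minimax rate, in probability, of pointwise estimation of the invariant density.

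*Mathematics Subject Classification.* 62M05, 62B15, 62G07, 60J60.

*Key words and phrases.* ergodic diffusion, invariant density, Le Cam deficiency, effective sample size, local time, exact sampling.

## 1. Introduction

Let $X^T=\{X_t,\ 0\le t\le T\}$ be a trajectory of the equation

$$\mathrm dX_t=S(X_t)\,\mathrm dt+\mathrm dW_t, \tag{1}$$

where $W$ is a standard Wiener process and the trend $S$ is unknown. We assume only that $S$ belongs to the set $\mathcal S$ of measurable locally bounded functions for which

$$f_S(x)=\frac1{G(S)}\exp\Big\{2\int_0^xS(y)\,\mathrm dy\Big\}$$

is a probability density for some $G(S)<\infty$. Then (1) has a nonexploding solution, unique in law, and it is ergodic with invariant law $F_S(\mathrm dx)=f_S(x)\mathrm dx$. Unless stated otherwise, $X_0$ has law $F_S$, and $\mathbf P_S^T$ is the law of $X^T$.

Dalalyan and Kutoyants [6] found Pinsker's constant for estimating $f_S'$ and $S$, for smooth trends satisfying

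$$\limsup_{|x|\to\infty}\ \operatorname{sgn}(x)S(x)<0. \tag{2}$$

Their argument uses the fact that $f_S$ can be estimated at the rate $\sqrt T$ (see [4], [14]), which has no counterpart for independent data. They also note the lack of a comparison, in Le Cam's sense, between (1) and the standard nonparametric models. The comparison with Gaussian white noise was later made by Dalalyan and Reiß [7], [8], under smoothness and exponential ergodicity assumptions.

Here we compare (1) with the i.i.d. model. For which $n$ can $X^T$ be transformed, without knowing $S$, into $n$ points whose joint law is close to $F_S^{\otimes n}$ in total variation? When this is possible, every procedure for independent data can be applied to the diffusion, with asymptotically the same risk for bounded losses.

The central limit theorem suggests an answer. If $\lambda_1$ is the spectral gap, the least accurate time averages behave like averages of $\lambda_1T/2$ independent observations. This is the worst-case effective sample size of Markov chain Monte Carlo (cf. [10]). We show that there is a second constraint. Put

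$$s_S(x)=\int_0^x\frac{\mathrm dy}{f_S(y)},\qquad m_S(u)=F_S\big(\{x:|s_S(x)|>u\}\big). \tag{3}$$

The extremes of $s_S(X_t)$ over $[0,T]$ are of order $T$, so $m_S(T)$ measures the mass left unvisited. For $n/T$ nonincreasing, Theorem 3 states that the conversion is possible over a neighborhood $U$ of $S_0$, defined by (4) below, if and only if

$$\lim\frac nT\le\frac12\inf_{S\in U}\lambda_1(S)\qquad\text{and}\qquad n\,m_{S_0}(T)\to0 .$$

The second condition is the binding one whenever the spectrum is not discrete. For example, $S_0(x)=-\tanh x$ is smooth, satisfies (2) and has a spectral gap, yet $n=\lfloor cT\rfloor$ is impossible for every $c>0$ and however small $U$ is. This is not a consequence of Fisher information. Nor is it a matter of supports, since a procedure that knows $S_0$ may put points where the trajectory has not been. The proof continues the output law analytically from $U$ to distant trends, for which the conversion is evidently impossible.

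Exact sampling from an unknown finite Markov chain was studied in [1], [16] and [18]. For chains with known transitions on general spaces, see [9] and [12]. The closest result on many observations that we know is [3]. It compares the unordered trajectory of a chain with an i.i.d. sample, when the state space is compact and the transition density is Hölder continuous and near one. Conversions between i.i.d. samples of different sizes are treated in [15] and [2].

Several of our tools are borrowed. The Gaussian deficiency that appears below is classical [20]. Replacing the local time by a deterministic information level is in the spirit of [7]. Exact acceptance probabilities are produced by the Bernoulli factory of Nacu and Peres [17].

Section 2 contains the lower bound and a sampler that attains it, up to any given tolerance, without knowledge of the trend. In Section 3 the function $m$ gives the rate of invariant density estimation. Examples and exact sampling are discussed in Section 4, and the Appendix contains the technical lemmas.

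## 2. Simulation of Independent Observations

Fix $S_0\in\mathcal S$ and $\delta>0$, and write $f_0,F_0,s_0,m_0$ for the objects attached to $S_0$. The parameter set is

$$U=U_\delta(S_0)=\Big\{S\in\mathcal S:\ \sup_x\big|\log f_S(x)-\log f_0(x)\big|<\delta\Big\}. \tag{4}$$

For $S\in U$ we have

$$m_S(u)\le e^\delta m_0(e^{-\delta}u). \tag{5}$$

A *sampler* is a Markov kernel $K_T$ from $C[0,T]$ to $\mathbb R^n$. With $\|P-Q\|=\sup_A|P(A)-Q(A)|$, its error and the minimax error are

$$e_T(K_T,S)=\big\|K_T\mathbf P_S^T-F_S^{\otimes n}\big\|,\qquad \Delta_T=\inf_{K_T}\sup_{S\in U}e_T(K_T,S).$$

Thus $\Delta_T$ is the deficiency of the diffusion experiment with respect to the i.i.d. experiment.

### 2.1. Conditions

Throughout this section

$$n=n_T=\lfloor c_TT\rfloor\to\infty,\qquad c_T\ \text{is nonincreasing},\qquad c=\lim c_T\ge0. \tag{6}$$

The condition on the unvisited mass is

$$\lim_{T\to\infty}n_T\,m_0(T)=0. \tag{7}$$

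For a bounded, compactly supported $\varphi$ with $\int\varphi f_S=0$, the asymptotic variance of $T^{-1/2}\int_0^T\varphi(X_t)\mathrm dt$ is

$$Q_S(\varphi)=4\int_{\mathbb R}\Big(\int_{-\infty}^x\varphi f_S\Big)^2\frac{\mathrm dx}{f_S(x)} .$$

Define $\lambda_k(S)\ge0$ by

$$\frac2{\lambda_k(S)}=\sup_{\dim V=k}\ \min_{\varphi\in V\setminus\{0\}}\frac{Q_S(\varphi)}{\int\varphi^2f_S}, \tag{8}$$

where $V$ ranges over spaces of such functions. If $\mathcal L$ is the generator, then $Q_S(\varphi)=2\langle\varphi,(-\mathcal L)^{-1}\varphi\rangle$. So the $\lambda_k$ are the min–max values of $-\mathcal L$ on centered functions, and $\lambda_1$ is the spectral gap.

Comparing the Dirichlet forms $\frac12\int (g')^2f_S$ and the norms gives $\lambda_k(S)\ge e^{-2\delta}\lambda_k(S_0)$ on $U$. By the criteria of Kac and Krein ([11], see also [5]), $\lambda_1(S)>0$ if and only if $u\,m_S(u)$ is bounded, and $\lambda_k(S)\to\infty$ if and only if $u\,m_S(u)\to0$.

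For a nonincreasing sequence $\nu=(\nu_k)$ put

$$\mathcal D(\nu)=\sup_r\Big\|\bigotimes_{k\le r}\mathcal N(0,1\vee\nu_k)-\mathcal N(0,I_r)\Big\|,$$

with $\mathcal D(\nu)=1$ if $\nu_1=\infty$. This quantity is nondecreasing in each $\nu_k$. Indeed, the randomization $x\mapsto ax+\sqrt{1-a^2}\,\mathcal N(0,1)$ preserves $\mathcal N(0,1)$ and moves any other variance towards one. Multiplying $r$ of the variances by factors in $[1,1+\varepsilon]$ changes the distance by at most $r\varepsilon$. Finally, set

$$D(c,S)=\mathcal D\big((2c/\lambda_k(S))_{k\ge1}\big)\quad(c>0),\qquad D(0,S)=0 .$$

Then $D(c,S)=0$ exactly when $2c\le\lambda_1(S)$.

### 2.2. Lower Bound

All the alternatives used below have the form

$$f_\theta=\frac{f\,e^{\theta\rho}}{\int f\,e^{\theta\rho}},\qquad S_\theta=S+\frac\theta2\rho', \tag{9}$$

with $f=f_S$ and $\rho$ bounded and locally Lipschitz. If $0\le\rho\le1$, then $|\log(f_\theta/f)|\le|\theta|$.

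**Theorem 1.** *Let $S_0\in\mathcal S$, $\delta>0$, and let (6) hold. Then*

(a) $\liminf\Delta_T\ge\sup_{S\in U}D(c,S)$;

(b) *if (7) fails, then* $\limsup\Delta_T>0$;

(c) *if $n_Tm_0(T)\to\infty$, then* $\Delta_T\to1$.

*Proof.* (a) Let $c>0$, $S\in U$ and $f=f_S$. Take functions $\varphi_1,\dots,\varphi_r$ as in (8), orthonormal in $L^2(f)$ and orthogonal for $Q_S$, with $q_k=Q_S(\varphi_k)>1/c$. Put

$$\Phi_k(x)=\int_{-\infty}^x\varphi_kf,\qquad \rho_k(x)=-\frac4{q_k}\int_0^x\frac{\Phi_k}f .$$

Integration by parts gives $\int\varphi_j\rho_kf=\mathbf 1_{j=k}$. Also $\frac14\int\rho_j'\rho_k'f=\mathbf 1_{j=k}/q_k$.

Consider (9) with the exponent $n^{-1/2}\sum_k\theta_k\rho_k$. For fixed $\theta\in\mathbb R^r$ the trend lies in $U$ when $T$ is large. By Girsanov's formula, the ergodic theorem and the martingale central limit theorem, this family of diffusions is locally asymptotically normal with inverse information $\Sigma=\operatorname{diag}(cq_k)$. For i.i.d. variables $\xi_i$ with density $f_\theta$, the statistic $\hat\theta=n^{-1/2}\sum_i\varphi(\xi_i)$ satisfies $\hat\theta-\theta\Rightarrow\mathcal N(0,I_r)$.

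Let $E$ be the centered ellipsoid on which the density of $\mathcal N(0,I_r)$ is at least that of $\mathcal N(0,\Sigma)$. If $\hat\theta$ is computed from the output of a sampler, then for each $\theta$

$$\mathbf P_\theta(\hat\theta-\theta\in E)\ge\mathcal N(0,I_r)(E)-\sup_Ue_T-o(1).$$

The local asymptotic minimax theorem [21, Theorem 3.11.5], with the loss $\mathbf 1_{E^c}$, states that

$$\inf_{\Theta\ \text{finite}}\ \limsup_T\ \min_{\theta\in\Theta}\mathbf P_\theta(\hat\theta-\theta\in E)\le\mathcal N(0,\Sigma)(E).$$

Hence $\liminf\Delta_T\ge\|\mathcal N(0,\Sigma)-\mathcal N(0,I_r)\|$. By diagonalizing $Q_S$ on a sum of nearly optimal spaces in (8), we can make the $q_k$ approach any finite number of the leading values $2/\lambda_k(S)$ that exceed $1/c$. This proves (a).

(b) Reflecting the line if necessary, we can find $\beta>0$ and a sequence of values of $T$ along which $nF_0(s_0>T)\ge\beta$. All limits are taken along this sequence. Define $a'<a\le b$ by

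$$s_0(a')=T/2,\qquad s_0(a)=T,\qquad nF_0((b,\infty))=\beta .$$

Use (9) with $S=S_0$ and

$$\rho(x)=2\int_{-\infty}^xh,\qquad h=\frac{\mathbf 1_{(a',a)}}{Tf_0}.$$

Then $\rho$ increases from 0 to 1 on $[a',a]$, so $S_\theta\in U$ for $|\theta|<\delta$. Moreover,

$$\int h^2f_0=\frac1{2T}. \tag{10}$$

We prove that *no samplers satisfy $e_T(K_T,S_\theta)\to0$ for every $\theta\in(-\delta,\delta)$*. This implies (b).

Suppose that such samplers exist. Let $\psi_T(X^T)$ be the conditional probability that the output has no point in $(b,\infty)$. For $\theta\in\mathbb C$ put

$$g_T(\theta)=\mathbf E_{S_0}\Big[\psi_T\,e^{\theta M-\theta^2A/2}\Big],\qquad M=\int_0^Th(X_t)\,\mathrm dW_t,\quad A=\int_0^Th^2(X_t)\,\mathrm dt .$$

For each $T$ the variable $A$ is bounded, so $g_T$ is entire. For real $\theta$ we have $g_T(\theta)=\tilde{\mathbf E}_\theta\psi_T$, where $\tilde{\mathbf E}_\theta$ refers to the trend $S_\theta$ and the initial law $F_0$.

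Since $a'\to\infty$, we have $\|F_\theta-F_0\|\to0$ and $nF_\theta((b,\infty))\to\beta e^\theta$. Our supposition therefore gives

$$g_T(\theta)\to\exp(-\beta e^\theta),\qquad -\delta<\theta<\delta . \tag{11}$$

We extend (11) to the whole real line. Fix $\theta_0>\delta$ and let $\theta=x+iy$ with $|x|\le\theta_0$. Then

$$|g_T(\theta)|\le\tilde{\mathbf E}_x\,e^{y^2A/2}.$$

The invariant density of $S_x$ lies between $e^{-\theta_0}f_0$ and $e^{\theta_0}f_0$. By (10), the equality $s_0(a)=T$ and Lemma 4, there is $C=C(\theta_0)$, independent of $T$, such that $\tilde{\mathbf E}_xe^{A/(2C)}\le2$. Thus $|g_T|\le2$ on the rectangle $|x|<\theta_0$, $y^2<1/C$. By Vitali's theorem, (11) holds throughout this rectangle. As $\theta_0$ is arbitrary, it holds for all real $\theta$.

Now let $\Omega=\{\max_{t\le T}X_t\le a'\}$. On $\Omega$ we have $M=A=0$. So for every real $\theta$

$$0\le g_T(\theta)-\mathbf E_{S_0}[\psi_T\mathbf 1_\Omega]\le1-\mathbf P_{S_0}(\Omega).$$

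By Lemma 3, $\mathbf P_{S_0}(\Omega)\to e^{-1}$. The limit of $g_T$ therefore has oscillation at most $1-e^{-1}$ on $\mathbb R$. But $\exp(-\beta e^\theta)$ has oscillation one, a contradiction.

(c) Fix $q>1$ and distinct $\theta_1,\dots,\theta_r\in(-\delta,\delta)$. Use (9) with $S=S_0$ and $\rho=\min\{1,(|s_0|/(qT)-1)_+\}$. By (6),

$$c_TT\,m_0(2qT)\ge\frac{n_{2qT}\,m_0(2qT)}{2q}\to\infty .$$

Under $F_\theta^{\otimes n}$, the number of points in $\{|s_0|>2qT\}$ divided by $nm_0(2qT)$ therefore tends to $e^\theta$ in probability. So there are disjoint sets $E_i$ with $F_{\theta_i}^{\otimes n}(E_i)\to1$.

One of these sets has probability at most $1/r$ under $K_T\mathbf P_{S_0}^T$. By Lemma 3, the trajectory leaves $\{|s_0|\le qT\}$ with probability at most $1/q+o(1)$. Hence $\|\mathbf P^T_{S_{\theta_i}}-\mathbf P^T_{S_0}\|\le1/q+o(1)$, and $\liminf\Delta_T\ge1-1/r-1/q$. Let $r,q\to\infty$. □

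### 2.3. Asymptotically Efficient Sampler

We first solve a Gaussian version of the problem. The numbers of points in finitely many cells are simulated approximately. The positions inside the cells are simulated exactly, so that no error accumulates in the tails. Put $w(z)=\min(z,1-z)$.

**Lemma 1.** *For each $\varepsilon\in(0,1/2)$ there is $\kappa>0$ with the following property. Let $J$ be even. Let $v$ be a known, continuous, strictly increasing function on $[0,1]$ with $v(1/2)=0$, $v(1)-v(0)\le1$ and*

$$n\min\{w(z),1/J\}\,|v(z)|\le\kappa,\qquad 0\le z\le1 . \tag{12}$$

*Let $p$ be an unknown continuous density on $[0,1]$ such that $\log p$ has oscillation at most $1/2$. Suppose that we observe the increments of*

$$Y(z)=\log p(z)+B(v(z)),$$

*where $B$ is a two-sided Wiener process. Then some randomization of $Y$, not depending on $p$, has a law within $\mathcal D(\nu)+2\varepsilon+o(1)$ of $p^{\otimes n}$.*

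*Here $\nu$ lists the eigenvalues, relative to $\int\varphi^2p$, of the form*

$$\frac n{1-\varepsilon}\int_0^1\Big(\int_0^z\varphi p\Big)^2\mathrm dv(z) \tag{13}$$

*on the functions with $\int\varphi p=0$ that are constant on each of the $J$ equal cells of $[0,1]$. The term $o(1)$, as $n\to\infty$, depends only on $\varepsilon$ and $J$. If $J=2$, then $\mathcal D(\nu)=0$.*

*Proof.* With an independent Wiener process $B^*$, form

$$Y'=Y+\sqrt{\tfrac{\varepsilon}{1-\varepsilon}}\,B^*(v),\qquad Y''=Y-\sqrt{\tfrac{1-\varepsilon}{\varepsilon}}\,B^*(v).$$

These are independent observations of the increments of $\log p$. Their noises are Wiener processes run with the clocks $v/(1-\varepsilon)$ and $v/\varepsilon$.

*Counts.* Let $\xi$ be the noise of $Y'$, normalized by $\xi(1/2)=0$. By (12),

$$\mathbf E\,\xi^2(z)\le\min\Big\{2,\frac{J\kappa}{n\,w(z)}\Big\}. \tag{14}$$

Put $\tilde p=e^{Y'}/\int e^{Y'}=pe^\xi/\int pe^\xi$. Let $\pi$ and $\tilde\pi$ be the vectors of cell masses of $p$ and $\tilde p$. From (14),

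$$\mathbf E\int|\xi|=O(n^{-1/2}),\qquad \mathbf E\int|e^\xi-1-\xi|=O\Big(\frac{\log n}n\Big),\qquad \mathbf E\int\frac{|e^\xi-1|}{\sqrt w}\to0 .$$

The first two bounds give

$$\sqrt n(\tilde\pi-\pi)=\Gamma+o_P(1),\qquad \Gamma_I=\sqrt n\int(\mathbf 1_I-\pi_I)\,\xi\,p .$$

The vector $\Gamma$ is Gaussian. Integration by parts shows that its covariance $V$ represents the form (13).

Each entry of $V$ is a double integral against $p(z)p(z')$ and the known kernel $n\operatorname{Cov}(\xi(z),\xi(z'))$. This kernel is bounded by $J\kappa\,(w(z)w(z'))^{-1/2}$. So the third bound shows that substituting $\tilde p$ for $p$ estimates $V$ consistently. For $J=2$ the kernel bound also gives $\nu_1\le C\kappa$ with an absolute constant $C$, so $\nu_1\le1$ if $\kappa$ is small.

Work on the hyperplane of vectors with sum zero. Let $\Pi=\operatorname{diag}(\pi)-\pi\pi^\top$ and

$$\Lambda=\Pi^{1/2}\Big[\big(\mathrm{Id}-\Pi^{-1/2}V\Pi^{-1/2}\big)_++\frac\varepsilon J\,\mathrm{Id}\Big]\Pi^{1/2}.$$

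The eigenvalues of $V+\Lambda$ relative to $\Pi$ are $(1\vee\nu_k)+\varepsilon/J$. Let $\tilde\Lambda$ be the same matrix computed from $\tilde p$. Draw $\zeta\sim\mathcal N(0,\tilde\Lambda)$. Round the first $J-1$ coordinates of $n\tilde\pi+\sqrt n\,\zeta$ and complete them to an integer vector $(N_I)$ with sum $n$.

We have $\tilde\Lambda-\Lambda=o_P(1)$, and $\Lambda$ is uniformly positive definite. The conditional law of $\sqrt n(\tilde\pi-\pi)+\zeta$ given $Y'$ is therefore within $o_P(1)$ of $\mathcal N(\Gamma,\Lambda)$ in total variation. Its unconditional law is within $o(1)$ of $\mathcal N(0,V+\Lambda)$.

By the de Moivre–Laplace local theorem, the rounding of $n\pi+\sqrt n\,\mathcal N(0,\Pi)$ is within $o(1)$ of the multinomial law $\mathcal M(n,\pi)$. Consequently,

$$\|\operatorname{Law}(N)-\mathcal M(n,\pi)\|\le\mathcal D(\nu)+\varepsilon+o(1). \tag{15}$$

Since $e^{-1/2}\le J\pi_I\le e^{1/2}$, all these estimates are uniform, and $0\le N_I\le2n/J$ with probability tending to one.

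*Positions.* Fix a cell $I$. Let $a$ be its endpoint nearer to $1/2$ and $b$ the other one. For $j\ge1$, let the segment $I_j$ consist of the points of $I$ whose distance from $b$ lies in $(4^{-j}/J,\,4^{1-j}/J]$. Write $v(I_j)$ for the $\mathrm dv$-measure of $I_j$. Condition (12), applied at the end of $I_j$ nearer to $b$, gives

$$n\,|I_j|\,v(I_j)\le3\kappa . \tag{16}$$

A *candidate* $z$ is drawn by choosing $j$ with probability $2^{-j}$ and then a uniform point of $I_j$. It undergoes the tests $i=1,\dots,j$ and is rejected at the first failure. Test $i$ is passed with probability $e^{d_i}/2$, where $d_i$ is the increment of $\log p$, in the direction from $a$ to $b$, over the part of $I_i$ between $a$ and $z$. The subprobability density of an accepted candidate is

$$\frac{2^{-j}}{|I_j|}\cdot2^{-j}\,\frac{p(z)}{p(a)}=\frac J3\,\frac{p(z)}{p(a)} .$$

So accepted candidates have exactly the law $p(\cdot\mid I)$, and the acceptance probability exceeds $1/5$. We use $\lceil12n/J\rceil$ candidates per cell. With probability tending to one, at least $2n/J$ of them are accepted.

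To carry out the tests, suppose first that each segment $I_j$ has an unlimited supply of independent observations of the increments of $\log p$, each with clock $v/v(I_j)$. After adding noise, one such copy gives a variable $\mathcal N(d_j,1)$. Its sign is a coin with success probability $\Phi(d_j)$, where $\Phi$ is the normal distribution function.

We use the following result [17, Theorem 2 and Proposition 21]. If $\chi$ is real analytic on a closed subinterval of $(0,1)$ and takes values in $(0,1)$, then a $\chi(q)$-coin can be simulated exactly from $q$-coins, and the number of tosses has an exponential tail uniformly in $q$. We take $\chi=\frac12\exp\circ\,\Phi^{-1}$ on $[\Phi(-\frac12),\Phi(\frac12)]$ and give each test fresh copies.

A candidate is tested on $I_j$ with probability at most $2^{1-j}\cdot2^{1-j}e^{1/2}\le3J|I_j|$. The numbers of copies used by different candidates are independent. Hence the total number $T(I_j)$ of copies used on $I_j$ has mean and variance at most $C_1n|I_j|$, where $C_1$ is absolute and $n\ge J$.

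The actual observation $Y''$ provides $k=\lfloor\varepsilon/v(I_j)\rfloor$ copies on $I_j$. Indeed, take independent Wiener processes $B_1,\dots,B_k$ with clock $kv/\varepsilon$ and average $\bar B$. The increments of the processes $Y''+B_i-\bar B$ are independent copies with clock $kv/\varepsilon\le v/v(I_j)$, and extra noise makes the clocks equal. Distinct segments use independent increments of $Y''$.

Choose $\kappa\le\varepsilon^3/(12C_1)$. By (16), $\mathbf E\,T(I_j)\le\varepsilon/(2v(I_j))$. Chebyshev's inequality gives

$$\mathbf P\big(T(I_j)>k\big)\le\frac{4C_1n|I_j|\,v(I_j)^2}{\varepsilon^2}\le\varepsilon\,v(I_j).$$

The sum over all segments of all cells is at most $\varepsilon$. Outside an event of this probability, the actual procedure coincides with the one having an unlimited supply.

Take the first $N_I$ accepted candidates in each cell and put all $n$ points in random order. The ideal sequences of accepted candidates are independent of $N$. With multinomial counts they would give exactly $p^{\otimes n}$. The lemma now follows from (15). □

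**Theorem 2.** *For each $\varepsilon>0$ there are samplers $K_T^\varepsilon$, depending only on $\varepsilon$, $T$ and $n$, such that for all $S_0\in\mathcal S$ and $\delta>0$, under (6) and (7),*

$$\limsup_{T\to\infty}\ \sup_{S\in U}\Big[e_T(K_T^\varepsilon,S)-D\big((1+\varepsilon)c,S\big)\Big]\le\varepsilon .$$

*Proof.* We reduce the problem to Lemma 1. Let $\varepsilon\le1/20$ and $\eta=\varepsilon^4$, and write $f=f_S$, $s=s_S$. All limits are uniform in $S\in U$. If a step cannot be performed, the sampler returns an arbitrary output.

*Step 1: two local time fields.* Let $\ell$ be the local time at zero at time $\varepsilon T$, and wait for the next visit to zero. Observe until the local time at zero has increased by $\ell$, and then until it has increased by a further $(1-3\varepsilon)\ell/\varepsilon$. Let $L^{(1)}$ and $L^{(2)}$ be the local time fields of these two pieces.

Given $\ell$, they are independent and are described by Lemma 2 with the parameters

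$$t_1=\ell/f(0),\qquad t_2=(1-3\varepsilon)t_1/\varepsilon .$$

By Lemma 3, $t_1/(\varepsilon T)\to1$ in probability. By Lemmas 2(c) and 3, the total time used is $(1-\varepsilon)T+o_P(T)$. We may thus ignore the constraint of stopping by time $T$.

Put $g=(1-3\varepsilon)L^{(1)}/\varepsilon$, and define $R=[x_-,x_+]$ by $\int_0^{x_\pm}\mathrm dy/g(y)=\pm\eta$. Let $\Omega_1$ be the event that

$$(1-4\varepsilon)T\le t_2\le T,\qquad \Big|\frac g{t_2f}-1\Big|\le\varepsilon\quad\text{on }\{|s|\le2\eta T\}.$$

Lemma 2(a) gives $\mathbf P(\Omega_1^c)\le16\varepsilon+o(1)$. From now on we condition on $(\ell,g)$ and assume $\Omega_1$. Then $\eta T/2\le|s(x_\pm)|\le2\eta T$.

By (5) and (6), for large $u\le T$ and $u'=e^{-\delta}u$,

$$c_T\,u\,m_S(u)\le e^{2\delta}c_{u'}u'm_0(u'). \tag{17}$$

By (7), the right side tends to zero as $u\to\infty$. In particular $nF_S(R^c)\le n\,m_S(\eta T/2)\to0$. It is therefore enough to simulate from $F_S(\cdot\mid R)$.

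*Step 2: an exactly Gaussian observation.* Put $g_*=(1-2\varepsilon)g$. By Lemma 2(a), $L^{(2)}>g_*$ on $R$ outside an event of probability at most $20\varepsilon^2\le\varepsilon$. By Lemma 2 and Itô's formula, while $L^{(2)}$ is positive the process

$$\log L^{(2)}(x)+2\int_0^x\frac{\mathrm dy}{L^{(2)}(y)}-\log f(x),\qquad x\ge0,$$

is a local martingale with bracket $4\int_0^x\mathrm dy/L^{(2)}(y)$. With an independent Wiener process $B'$, define

$$\mathrm d\tilde Y=\mathrm d\log L^{(2)}+\frac{2\,\mathrm dx}{L^{(2)}}+2\Big(\frac1{g_*}-\frac1{L^{(2)}}\Big)^{1/2}\mathrm dB'$$

until $L^{(2)}$ first meets $g_*$. For the analysis only, continue afterwards by $\mathrm d\tilde Y=\mathrm d\log f+2g_*^{-1/2}\mathrm dB'$. Proceed symmetrically and independently for $x\le0$.

By Lévy's theorem, $\tilde Y-\log f$ has independent centered Gaussian increments on $R$, with variance

$$\mathrm dv=4\,\mathrm dx/g_*(x).$$

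The total variance is $8\eta/(1-2\varepsilon)\le1$. Outside an event of probability $\varepsilon$, the increments of $\tilde Y$ are computed from the data.

Change variable to $z=\int_{x_-}^xg\big/\int_Rg$. The law $F_S(\cdot\mid R)$ then has a density $p$ proportional to $f/g$, and $\log p$ has oscillation at most $\log\frac{1+\varepsilon}{1-\varepsilon}<\frac12$. Normalize $v$ to vanish at $z=1/2$. Then $Y=\tilde Y-\log g$ is an observation of the type in Lemma 1. The sampler applies that lemma with the smallest even $J$ satisfying (12), and maps the points back to $R$.

*Step 3: $J$ is bounded.* For large $T$ we have $F_S(R)\ge1/2$, and hence $w(z)\le3m_S(|s(x)|)$. At $z=1/2$ this and (5) give $|s(x)|\le u_0$, with $u_0$ depending only on $U$. Since $\mathrm dv\le6\,\mathrm ds/T$, the left side of (12) is at most

$$18\sup_{0\le u\le T}c_T\,(u+u_0)\min\{m_S(u),1/J\}.$$

By (17), there is $u_1$ such that the part $u\ge u_1$ is at most $\kappa$. The remaining part is at most $18c_T(u_1+u_0)/J$. Thus $J$ is bounded by a constant, and $J=2$ for large $T$ if $c=0$.

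*Step 4: the error.* If $c=0$, then $\mathcal D(\nu)=0$ by Step 3. Let $c>0$. Regard a function $\varphi$ in (13) as a function of $x$, equal to zero outside $R$. It is bounded, compactly supported and centered under $F_S$. Since $g\ge(1-\varepsilon)(1-4\varepsilon)Tf$, the ratio of (13) to $\int\varphi^2p$ is at most

$$\frac{c_T}{(1-8\varepsilon)F_S(R)}\cdot\frac{Q_S(\varphi)}{\int\varphi^2f}.$$

By (8), $\nu_k\le(1+15\varepsilon)\,2c/\lambda_k(S)$ for large $T$. In both cases the total error is at most

$$D\big((1+15\varepsilon)c,S\big)+19\varepsilon+o(1).$$

Replacing $\varepsilon$ by $\min(\varepsilon,1)/20$ completes the proof. □

The two bounds give the criterion.

**Theorem 3.** *Let $S_0\in\mathcal S$, $\delta>0$, and let (6) hold. Then $\Delta_T\to0$ if and only if*

$$n_T\,m_0(T)\to0\qquad\text{and}\qquad 2c\le\inf_{S\in U}\lambda_1(S).$$

*Under the first of these conditions alone, $\Delta_T\to\sup_{S\in U}D(c,S)$.*

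*Proof.* Necessity follows from Theorem 1. Assume (7). If $c=0$, Theorem 2 gives $\Delta_T\to0$.

If $c>0$, then (7) means that $u\,m_0(u)\to0$. Hence $\lambda_k(S)\to\infty$ uniformly on $U$. So only a bounded number $k_0$ of eigenvalues contribute to $D(2c,S)$, and for $\varepsilon\le1$

$$D((1+\varepsilon)c,S)\le D(c,S)+k_0\varepsilon .$$

Let $\varepsilon\to0$ in Theorem 2 and compare with Theorem 1(a). □

## 3. Invariant Density Estimation

Let $L_T(x)$ be the local time of $X$ and $f_T^\circ=L_T/T$ the local time estimator. It is asymptotically normal at the rate $\sqrt T$ when $\int_0^\infty m_S^2<\infty$ (see [22]), and its efficiency is studied in [14]. For an arbitrary $S_0\in\mathcal S$, put

$$r_T(S)=\Big(\frac1T\int_0^Tm_S^2(u)\,\mathrm du\Big)^{1/2},\qquad r_T=r_T(S_0).$$

We estimate the density at the origin. Moving the origin changes $r_T$ only by a bounded factor.

### 3.1. Lower Bound

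**Theorem 4.** *For all $S_0\in\mathcal S$ and $\delta>0$ there is $b>0$ such that, for all $T>0$,*

$$\inf_{\bar f_T}\ \sup_{S\in U}\mathbf P_S\big(|\bar f_T-f_S(0)|\ge b\,r_T\big)\ge\frac14 .$$

*Proof.* Use (9) with $S=S_0$, $\theta=\min(\delta/2,1/4)$ and

$$\rho(x)=\frac1{Tr_T}\int_0^{|s_0(x)|\wedge T}m_0(u)\,\mathrm du .$$

The Cauchy–Schwarz inequality gives $0\le\rho\le1$, so $S_\theta\in U$. Fubini's theorem and the substitution $u=s_0(x)$ give

$$\int\rho f_0=r_T,\qquad \int(\rho')^2f_0=\frac2T .$$

Since $\rho(0)=0$, we have $f_\theta(0)\le f_0(0)/(1+\theta r_T)$. Hence $f_0(0)-f_\theta(0)\ge\theta f_0(0)r_T/2$.

The Kullback–Leibler divergence of $\mathbf P_{S_0}^T$ with respect to $\mathbf P_{S_\theta}^T$ is at most $\theta+\theta^2/4$, where the first term bounds the contribution of the initial value. By Pinsker's inequality their distance is less than $1/2$. The two-point testing bound gives the result with $b=\theta f_0(0)/4$. □

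### 3.2. Rate Optimal Estimator

**Theorem 5.** *For all $S_0\in\mathcal S$ and $\delta>0$,*

$$\lim_{q\to\infty}\ \limsup_{T\to\infty}\ \sup_{S\in U}\mathbf P_S\big(|f_T^\circ(0)-f_S(0)|>q\,r_T\big)=0 .$$

*Proof.* This follows from Lemma 3 and the bound $f_S(0)\le e^\delta f_0(0)$. □

## 4. Concluding Remarks

### 4.1. Examples

If $f_0(x)\asymp e^{-|x|^\gamma}$ at infinity, then $u\,m_0(u)\asymp(\log u)^{2(1-\gamma)/\gamma}$. If $f_0(x)\asymp|x|^{-\alpha}$ with $\alpha>1$, then $m_0(u)\asymp u^{-(\alpha-1)/(\alpha+1)}$. Under (6), Theorems 3–5 give the following.

| Tail of $f_0$ | $\Delta_T\to0$ if and only if | Order of $r_T$ |
|---|---|---|
| $\gamma>1$ | $2c\le\inf_U\lambda_1$ | $T^{-1/2}$ |
| $\gamma=1$ | $n=o(T)$ | $T^{-1/2}$ |
| $0<\gamma<1$ | $n=o\big(T(\log T)^{-2(1-\gamma)/\gamma}\big)$ | $T^{-1/2}$ |
| $\alpha>3$ | $n=o\big(T^{(\alpha-1)/(\alpha+1)}\big)$ | $T^{-1/2}$ |
| $\alpha=3$ | $n=o(\sqrt T)$ | $(\log T/T)^{1/2}$ |
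| $1<\alpha<3$ | $n=o\big(T^{(\alpha-1)/(\alpha+1)}\big)$ | $T^{-(\alpha-1)/(\alpha+1)}$ |

The first four rows share the estimation rate $\sqrt T$, but they allow different numbers of independent observations.

### 4.2. Bounded trends and smoothness

If $S_0$ is bounded, then $f_0$ varies by a bounded factor on unit intervals. For $x\ge1$ this gives $F_0((x,\infty))\ge C^{-1}f_0(x)$ and $s_0(x)\ge C^{-1}/f_0(x)$. Thus $\liminf u\,m_0(u)>0$, and $n=o(T)$ is necessary. If (2) also holds, the reverse inequalities hold up to constants, and $n=o(T)$ is sufficient.

In the latter case smoothness does not remove the obstruction. The proof of Theorem 1(b) needs only that $h\ge0$ is supported in $[a',a]$, that $2\int h=1$, that $T\int h^2f_0$ is bounded, and that $s_0(a')/T$ stays away from zero. Since now $s_0\asymp1/f_0$ at $+\infty$, we may take $a'=a-1$ and let $h$ be a translate of a fixed $C^\infty$ bump. The alternatives are then arbitrarily close to $S_0$ in any given $C^k$ norm.

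### 4.3. Exact sampling

When the transitions are known, geometric ergodicity is enough for a perfect simulation algorithm to exist in principle [12]. When the trend is unknown, it does not ensure a finite mean running time.

**Theorem 6.** *Let $S_0\in\mathcal S$ satisfy $\limsup_{u\to\infty} u\,m_0(u)>0$, as is the case for every bounded $S_0\in\mathcal S$. Let $\delta>0$ and $X_0=0$. Suppose that a randomized rule stops at an a.s. finite time $\tau$ and returns a point with law $F_S$, for every $S\in U_\delta(S_0)$. Then $\mathbf E_{S_0}\tau=\infty$.*

*Proof.* Suppose that $\mathbf E_{S_0}\tau<\infty$. Cut the path into cycles that go from 0 to 1 and back. Their lengths $R_i$ are i.i.d. with finite mean. Let $N$ be the index of the cycle containing $\tau$.

Since $\sum_{i\le N}(R_i\wedge1)\le\tau+1$, Wald's identity gives $\mathbf E_{S_0}N<\infty$. A second application gives $\mathbf E_{S_0}\sum_{i\le N}R_i<\infty$.

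Start the rule when the stationary process first hits zero, and restart it at the end of each such group of cycles. For every $S\in U$ the outputs are independent with law $F_S$. For small $c>0$, the first $\lfloor cT\rfloor$ outputs are available by time $T$ with $\mathbf P_{S_0}$-probability tending to one.

Take the alternatives $S_\theta$ of Theorem 1(b) with $c_T=c$. By (10), the Kullback–Leibler divergence of $\mathbf P^T_{S_\theta}$ with respect to $\mathbf P^T_{S_0}$ is bounded. So the same event has probability tending to one under each $S_\theta$. We have obtained samplers with $e_T(K_T,S_\theta)\to0$ for all $|\theta|<\delta$, which was shown to be impossible. □

### 4.4. Questions left open

The results concern dimension one, and Theorem 3 uses the monotonicity in (6). When $n_Tm_0(T)$ has a finite positive limit, we have shown that $\Delta_T$ does not tend to zero, but we have not determined its asymptotic value. We have also not characterized the trends for which exact sampling in finite mean time is possible.

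## 5. Appendix

Local time is normalized as the occupation density.

**Lemma 2.** *Let $S\in\mathcal S$, $X_0=0$ and $t>0$. Let $\sigma_t$ be the first time at which the local time at zero exceeds $tf_S(0)$. Then*

$$L_{\sigma_t}(x)=f_S(x)\,Z(s_S(x)),$$

*where $(Z(u))_{u\ge0}$ and $(Z(-u))_{u\ge0}$ are independent solutions of $\mathrm dZ=2\sqrt Z\,\mathrm dB$ with $Z(0)=t$. Moreover, for $a,\varepsilon>0$ and $q\ge1$,*

(a) $\mathbf P\big(\sup_{|u|\le a}|Z(u)/t-1|>\varepsilon\big)\le8a/(\varepsilon^2t)$;

(b) $\mathbf P\big(\max_{r\le\sigma_t}s_S(X_r)\le a\big)=e^{-t/(2a)}$, *and likewise for* $-s_S$;

(c) $\mathbf P\big(|\sigma_t/t-1|>q\,r_t(S)\big)\le5/q$.

*Proof.* The process $s_S(X)$ is a time-changed Wiener process, whose local time at $s_S(x)$ is $L(x)/f_S(x)$. The representation is therefore the second Ray–Knight theorem [19, Chapter XI, Theorem 2.3].

Each half of $Z$ is a martingale with variance $4t|u|$, so Doob's inequality gives (a). Brownian excursions exceeding $a$ occur at rate $1/(2a)$ in local time, which gives (b).

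For (c), note that $\sigma_t=\int Z(s_S)\,\mathrm dF_S$. By (b), outside an event of probability at most $1/q$, the function $Z$ vanishes off $(-qt,qt)$. In that case

$$\sigma_t-t=\int_0^{qt}F_S(s_S>u)\,\mathrm dZ(u)+\int_0^{qt}F_S(s_S<-u)\,\mathrm dZ(-u).$$

The right side is centered. Since $m_S$ is nonincreasing, its variance is at most

$$4t\int_0^{qt}m_S^2\le4q\,t^2r_t^2(S).$$

Chebyshev's inequality completes the proof. □

**Lemma 3.** *Let $X$ be stationary and let $H$ be its first hitting time of zero. Uniformly in $S\in U$, as $T\to\infty$,*

$$H=O_P(1),\qquad \frac{L_T(0)}{Tf_S(0)}=1+O_P(r_T),$$

*and $r_T\to0$. For fixed $S$ and $a>0$,*

$$\mathbf P_S\Big(\max_{t\le T}s_S(X_t)\le aT\Big)\to e^{-1/(2a)},$$

*and likewise for $-s_S$.*

*Proof.* Starting from $x>0$, the mean of $H$ is $2\int_0^xF_S((y,\infty))\,\mathrm ds_S(y)\le2s_S(x)$, and similarly for $x<0$. Hence $\mathbf P_S(H>u^2)\le m_S(u)+2/u$. By (5), this tends to zero uniformly on $U$.

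Since $m_0(u)\to0$ and $m_0>0$, we have $r_T\to0$ and $Tr_T\to\infty$. By (5), $r_t(S)\le Cr_T$ for $S\in U$ and $T/2\le t\le2T$. Apply Lemma 2(c) to the process after $H$, with $t_\pm=T(1\pm qr_T)$. It gives

$$H+\sigma_{t_-}<T<\sigma_{t_+}$$

with probability at least $1-C'/q-o(1)$. On this event $t_-\le L_T(0)/f_S(0)\le t_+$, which proves the second assertion.

The last assertion follows from the same inequalities and Lemma 2(b), because the maximum before time $H$ is a finite variable that does not depend on $T$. □

**Lemma 4.** *Let $S\in\mathcal S$, and let $k\ge0$ be a bounded function supported in $[1,a]$. Put $A=\int_0^Tk(X_t)\,\mathrm dt$. For any initial law, $\mathbf E\,e^{A/(2C)}\le2$ whenever $C>0$ and*

$$C\ge\Big(\frac T{F_S([0,1])}+2s_S(a)\Big)\int kf_S .$$

*Proof.* Let $q=\int kf_S/F_S([0,1])$ and define $\Psi$ by

$$\Psi'(x)=\frac2{f_S(x)}\int_{-\infty}^x\big(k-q\mathbf 1_{[0,1]}\big)f_S .$$

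Then $\mathcal L\Psi=k-q\mathbf 1_{[0,1]}$ almost everywhere. The derivative $\Psi'$ vanishes outside $[0,a]$, and the oscillation of $\Psi$ is at most $2s_S(a)\int kf_S$. Itô's formula gives $\mathbf EA\le qT+\operatorname{osc}\Psi\le C$ from every starting point.

Khasminskii's lemma [13] states that if a nonnegative functional $\int_0^T\tilde k(X_t)\,\mathrm dt$ has mean at most $\alpha<1$ from every starting point, then its exponential has mean at most $1/(1-\alpha)$. Apply it to $\tilde k=k/(2C)$. □
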